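# Lipschitz Cell Covers of Semialgebraic Sets with Singly Exponential Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The lengths of paths in a semialgebraic set are controlled by cutting the set into Lipschitz cells. The known constructions project the set repeatedly, which leads to bounds that are at best doubly exponential in the dimension. We prove that a closed subset of $\mathbb R^n$ described by $D$ polynomials of degree at most $D$ is a union of $D^{n^{O(1)}}$ Lipschitz cells. Their Lipschitz constants and descriptions obey the same bound, whatever the coefficients. This gives a singly exponential Yomdin–Gromov parametrization by Lipschitz charts. We also partition an arbitrary semialgebraic set into $(D/\varepsilon)^{n^{O(1)}}$ pieces on which its geodesic distance is within a factor $1+\varepsilon$ of the Euclidean distance. A singly exponential form of the Kurdyka–Orro approximation theorem follows.

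## 1 Introduction

Let $X\subset\mathbb R^n$ be a semialgebraic set described by at most $D$ polynomials of degree at most $D$. The geodesic distance $\tau_X(x,y)\in[0,\infty]$ is the infimum of the lengths of paths from $x$ to $y$ in $X$. Henrion, Miller and Safey El Din [1] view it as a minimal time and bound it from below with barrier functions. They obtain path-disconnectedness once this lower bound exceeds the geodesic diameter of every component. Singly exponential bounds are known both for deciding whether $\tau_X(x,y)$ is finite [2] and for the geodesic diameter [3]. This paper asks whether the metric structure of $X$, at all scales simultaneously, also has singly exponential complexity.

That structure is described by the L-regular, or Lipschitz, cell decompositions of Kurdyka [4] and Parusiński [5], see also [6], [7]. They underlie pancake decompositions [8] and the theorem of Kurdyka and Orro [9] that $\tau_X$ is within a factor $1+\varepsilon$ of a semialgebraic function. The Yomdin–Gromov parametrization [10] is a related result. All of these are proved by induction on projections.

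Effective versions of cell decomposition and parametrization [11], [12] are polynomial in $D$ for fixed $n$, but give no singly exponential dependence on $n$. The closest singly exponential result that we know is the cover by contractible sets of Basu, Pollack and Roy [13], which has no metric control.

We prove the following, with bounds that do not depend on the coefficients.

- If $X$ is closed, it is a union of Lipschitz cells whose number, constants and descriptions are bounded by $D^{n^{O(1)}}$ (Theorem 4.2).
- If $X\subset[0,1]^n$ is compact of dimension $k$, it is a union of $D^{n^{O(1)}}$ semialgebraic $1$-Lipschitz images of $[0,1]^k$ (Corollary 4.3).
- Every $X$ has a partition into $(D/\varepsilon)^{n^{O(1)}}$ semialgebraic sets on which $\tau_X(x,y)\le(1+\varepsilon)|x-y|$ (Theorem 5.2).

Unlike the cells of [4], ours may overlap or be pinched, and their constants depend on $D$. The results bound descriptions, and no running time is claimed.

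The main idea is never to recurse on a projection. Instead we recurse on *spines*, which are subvarieties of the boundary along which some coordinates of the unit normal are constant. Passing to a spine multiplies degrees by only $O(n^2)$. Cells are grown from the spines by attaching cubes of variable size. Quantifier elimination determines these sizes, but its output never enters the equations of a later spine.

The argument borrows two classical devices: the parametrization of a domain by nearest boundary points and normals [15], and charts that mix position and normal coordinates, as for Lagrangian subspaces [16].

Section 2 fixes notation and recalls effective semialgebraic geometry. Section 3 constructs the spines. Section 4 builds the cell cover. Section 5 treats the geodesic distance, and Section 6 concludes. Appendices A and B prove auxiliary complexity estimates.

## 2 Preliminaries

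### 2.1 Notation

Norms are Euclidean for vectors and operator norms for matrices. A set $C$ is *$K$-quasiconvex* if any $x,y\in C$ are joined in $C$ by a path of length at most $K|x-y|$.

A set has *size* at most $D$ if it is a Boolean combination of sign conditions on at most $D$ real polynomials of degree at most $D$. The size of a map is the size of its graph.

Fix $n,D\ge2$. A number is *moderate* if it is at most $D^{n^c}$ for an absolute constant $c$. A set or map is moderate if its size is. The constant $c$ may change between statements, but never along an induction on dimension. All ambient spaces have dimension $n^{O(1)}$. A product of $n^{O(1)}$ numbers with a common moderate bound is moderate.

### 2.2 Effective Semialgebraic Geometry

We use three standard facts about a moderate number of moderate sets.

- **E1.** A formula built from these sets with $n^{O(1)}$ variables and a bounded number of quantifier blocks defines a moderate set. The Boolean algebra that they generate has moderately many atoms [14, Chapters 7 and 14].
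- **E2.** Their connected components are moderate in number and in size [13, Theorem 10.2].
- **E3.** If they lie in $\mathbb R^a\times\mathbb R$, then $\mathbb R^a$ has a partition into moderately many moderate sets with the following property. Over each part there are moderately many moderate continuous functions $t_1<\dots<t_l$, such that each graph and each complementary band is contained in or disjoint from each given set.

Fact E3 is a single step of cylindrical decomposition [14, Theorem 5.16], combined with E2.

The next three lemmas are proved in Appendix A. They are quantitative forms of familiar facts, see [17] for limits and [18] for volumes.

**Lemma 2.1.** *A moderate subset of $\mathbb R^a\times\mathbb R^b$ with finite fibers over $\mathbb R^a$ is a disjoint union of moderately many moderate graphs of continuous maps.*

**Lemma 2.2.** *A moderate subset of $[-2,2]^a$ whose volume has moderate inverse contains an axis-parallel cube whose side has moderate inverse.*

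For a closed, possibly empty set $Y$, write $Y_m\to Y$ if $\operatorname{dist}(\cdot,Y_m)\to\operatorname{dist}(\cdot,Y)$ locally uniformly.

**Lemma 2.3.** *Let $Y_m\subset\mathbb R^a$ have a common moderate bound on their sizes.*

1. *Along a subsequence, their indicator functions converge pointwise to that of a moderate set.*
2. *Along a subsequence, $Y_m\to Y$ for a moderate closed set $Y$.*

### 2.3 Lipschitz Cells

A *$K$-cell* in $\mathbb R^k$ is a set which, in some orthonormal coordinates, has the form

$$C=\{\xi:\ a_i(\xi_1,\dots,\xi_{i-1})\le\xi_i\le b_i(\xi_1,\dots,\xi_{i-1}),\ i=1,\dots,k\},\tag{1}$$

where $a_i\le b_i$ are $K$-Lipschitz functions on $\mathbb R^{i-1}$. We allow $a_i\equiv-\infty$ and $b_i\equiv+\infty$.

It suffices to specify $a_i,b_i$ on the projection of $C$ to $\mathbb R^{i-1}$. Indeed, McShane's extension $\xi\mapsto\inf_\eta(a(\eta)+K|\xi-\eta|)$ preserves both the Lipschitz constant and the order. By E1, the functions can therefore be chosen moderate whenever $C$ is moderate.

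Replacing $\xi_1,\dots,\xi_k$ successively by the nearest point of $[a_i,b_i]$ defines a $(K+2)^k$-Lipschitz retraction $\mathbb R^k\to C$. Thus $C$ is contractible and $(K+2)^k$-quasiconvex.

## 3 Domains and Spines

### 3.1 Assumptions

A *domain of dimension $k$ and degree $e$* consists of a set $M\subset\mathbb R^n$, a linear map $\pi:\mathbb R^n\to\mathbb R^k$, and polynomials $f=(f_1,\dots,f_{n-k})$ and $g$ of degree at most $e$. They must satisfy the following.

- **A1.** $M$ is compact and relatively open in $\{f=0,\ g\ge0\}$.
- **A2.** The square matrix $(df;\pi)$ is invertible on $M$.
- **A3.** The differentials $df_1,\dots,df_{n-k},dg$ are independent on $\partial M:=M\cap\{g=0\}$.

Thus $M$ is a compact $k$-manifold with boundary. The map $\pi$ is a local diffeomorphism on a neighborhood of $M$ in $\{f=0\}$, but it need not be injective on $M$.

In this section $k\ge1$ and $e$ is moderate. Then $M$ is moderate by E2.

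### 3.2 Lifts and Contact Points

Write $x\oplus v$ for the endpoint of the lift to $M$, starting at $x$, of the segment $[\pi x,\pi x+v]$, when this lift exists. Lifts of paths are unique, and $x\oplus v$ is continuous where it is defined. By compactness, a segment lifts if all its proper initial segments do.

A convex set $S\ni\pi x$ *lifts at $x$* if $x\oplus(\xi-\pi x)$ exists for every $\xi\in S$. Equivalently, $\pi$ has a continuous section $S\to M$ through $x$.

**Lemma 3.1.** *The partial map $\oplus$ is moderate.*

*Proof.* See Appendix B. ∎

For $p\in\partial M$, let $\nu(p)\in\mathbb R^k$ be the inward unit normal in the local coordinates $\pi$.

For $x\in M$, let $\rho(x)$ be the largest radius of a closed ball centered at $\pi x$ that lifts at $x$. The lifted ball meets $\partial M$, since otherwise it could be enlarged. A point $p$ of this intersection is a *contact point* of $x$. The ball is tangent to the boundary there, so

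$$\pi x=\pi p+\rho(x)\nu(p).\tag{2}$$

If $|v|\le\rho(x)/2$, comparing concentric balls in both directions gives

$$|\rho(x\oplus v)-\rho(x)|\le|v|.\tag{3}$$

The maps $\nu,\rho$ and the contact relation are moderate by E1 and Lemma 3.1.

### 3.3 Spines

Choose a proper subset $A\subset\{1,\dots,k\}$. Choose $c\in\mathbb R^A$ such that $(c_a^2)_{a\in A}$ is a regular value of $(\nu_a^2)_{a\in A}$ on $\partial M$. Such $c$ are dense by Sard's theorem. Put

$$Z=\{p\in\partial M:\ \nu_a(p)^2=c_a^2\ \text{for } a\in A\},\qquad j=k-1-|A|,\qquad \ell=k-j.$$

Choose an orthonormal frame $(w_1,\dots,w_j,u_1,\dots,u_\ell)$ of $\mathbb R^k$. Let $\Pi:\mathbb R^k\to\mathbb R^j$ give the $w$-coordinates. Let $J(p)\in[0,1]$ be the squared Jacobian of $\Pi$ restricted to the $j$-plane $\pi(T_pZ)$, with $J=1$ if $j=0$.

For a regular value $\lambda\in(0,1)$ of $J$, these data define the *spine*

$$M'=\{p\in Z:\ J(p)\ge\lambda\},\qquad \pi'=\Pi\pi.$$

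**Lemma 3.2.** *The spine is a domain of dimension $j<k$ and degree at most $4n^2e$. Its tangent vectors satisfy $|\pi v|\le\lambda^{-1/2}|\pi'v|$.*

*Proof.* Let $N_a$ be the determinant obtained from $(df;\pi)$ by replacing the $a$-th row of $\pi$ by $dg$. By Cramer's rule, $N=(N_a)$ is a nonzero multiple of $\nu$ on $\partial M$. Hence $Z$ is a compact open subset of the zero set of

$$f'=\big(f,\ g,\ (N_a^2-c_a^2|N|^2)_{a\in A}\big).$$

These $n-j$ polynomials have degree at most $2ne$ and independent differentials on $Z$. By the Cauchy–Binet formula,

$$J=\frac{\det(df';\pi')^2}{\sum_{|I|=j}\det(df';\pi_I)^2},$$

where $\pi_I$ consists of the rows of $\pi$ indexed by $I$. The denominator is positive on $Z$. Clearing it in $J-\lambda$ gives a polynomial $g'$ of degree at most $4n^2e$, and A1–A3 hold for $(f',g')$.

The singular values of $\Pi$ on $\pi(T_pZ)$ are at most $1$, and their product is at least $\sqrt\lambda$. Each is therefore at least $\sqrt\lambda$. ∎

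Given $H\ge1$, define the *height* $h(p)$ of $p\in M'$ as the supremum of the $t\ge0$ with the following two properties.

- The closed ball of radius $t/H$ about $\pi'p$ lifts at $p$ in $M'$.
- At every point $q$ of this lifted ball, the cube $\pi q+\{\sum s_iu_i:0\le s_i\le t\}$ lifts in $M$.

The function $h$ is finite and moderate, and the cube of side $h(p)$ lifts at $p$.

**Lemma 3.3.** *If a path $\gamma$ joins $p$ to $q$ in $M'$, then $|h(p)-h(q)|\le H\operatorname{length}(\pi'\gamma)$.*

*Proof.* Let $L=\operatorname{length}(\pi'\gamma)$. If $t>HL$ has the two properties at $p$, then $\gamma$ stays in the lifted ball by uniqueness of lifts. So $t-HL$ has the two properties at $q$. Hence $h(q)\ge h(p)-HL$, and we conclude by symmetry. ∎

### 3.4 Reaching Every Point from a Spine

**Proposition 3.4.** *Let $\kappa=2(2k)^k$. There are a moderate $H$ and moderately many spines, all with $\lambda^{-1/2}\le\kappa$, such that every $x\in M\setminus\partial M$ can be written, for one of these spines, as*

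$$x=p\oplus\sum_{i=1}^{\ell}s_iu_i,\qquad p\in M',\quad 0\le s_i\le h(p).\tag{4}$$

*Proof.* Fix $x$ and put $\alpha=1/(100k)$. Translations and dilations of $\mathbb R^k$ affect neither the spines nor the conclusion. We may therefore compute as if $\pi x=0$ and $\rho(x)=1$.

*Step 1: a large patch of contact points.* Let $\Gamma\subset\partial M$ be the set of contact points of the points $x\oplus v$ with $|v|\le\alpha$. It is moderate, uniformly in $x$. By (2) and (3), every $p\in\Gamma$ satisfies

$$|\pi p+\nu(p)|\le2\alpha.\tag{5}$$

Moreover, for some $r\ge1-\alpha$,

$$\text{the closed ball of center }\pi p+r\nu(p)\text{ and radius }r\text{ lifts at }p,\text{ and its lift contains }x.\tag{6}$$

Let $\Phi=(\pi,\nu):\partial M\to\mathbb R^{2k}$. For a set $S$ of $k-1$ coordinates, let $\Phi_S$ be the corresponding part of $\Phi$.

The image of $\Gamma\times[\frac12,\frac32]$ under $(p,r)\mapsto\pi p+r\nu(p)$ contains the ball of radius $\alpha$, by (2). The Jacobian of this map is at most $3^k$ times that of $\Phi$. The Jacobian of $\Phi$ is at most $2^k\max_S|\det d\Phi_S|$. The area formula gives

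$$\int_\Gamma\max_S|\det d\Phi_S|\ \ge\ 6^{-k}\operatorname{vol}B(0,\alpha).\tag{7}$$

Discard the points where the maximum vanishes, and partition the rest according to a maximizing $S$. By Cramer's rule, the entries of $d\Phi\,(d\Phi_S)^{-1}$ lie in $[-1,1]$. Subdivide so that each entry varies by at most $\alpha$ on each part.

The fibers of $\Phi_S$ on a part are discrete, hence finite. By Lemma 2.1, we can subdivide again so that $\Phi_S$ is injective with continuous inverse on each part. There are moderately many parts, all moderate. The volumes of their images add up to the integral in (7).

By Lemma 2.2, one image contains an open cube $O$ of half-side $\delta_0\le1$, where $1/\delta_0$ is moderate and independent of $x$. The inverse $\psi:O\to\Gamma$ is smooth, because $\Phi_S$ is a local diffeomorphism at the points concerned. The entries of $d(\Phi\psi)$ have absolute value at most $1$ and vary by at most $\alpha$. For $k=1$, this step just selects a point of $\Gamma$.

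*Step 2: the family of spines.* Put $\delta=\alpha\delta_0/k$ and $H=8/\delta$. Use all combinations of:

- a proper subset $A$;
- a value $c$ from a $\delta_0/2$-net of $[-1,1]^A$ consisting of permitted values;
- a frame from a $\delta/8$-net of the orthogonal group.

For each combination, choose a regular value $\lambda\in[\frac14(2k)^{-2k},(2k)^{-2k}]$. This family is independent of $x$, and the nets can be chosen of moderate cardinality.

*Step 3: choice of a spine.* Let $A$ index the normal coordinates in $S$. The other $j=k-1-|A|$ coordinates in $S$ are position coordinates. Fix the normal coordinates in $O$ at a value $c$ of the net.

Restricting $\psi$ gives an immersion $\chi:B(y_0,\delta)\to Z\cap\Gamma$ of a $j$-dimensional ball. Put $p_0=\chi(y_0)$. The maps $\pi\chi$ and $\nu\chi$ are $k$-Lipschitz. The matrix $d(\pi\chi)$ contains an identity block and varies by at most $k\alpha$.

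The image $T$ of $d(\pi\chi)(y_0)$ is orthogonal to $\nu(p_0)$. Take a frame $F_0$ whose first $j$ vectors span $T$ and whose last $\ell$ vectors have sum $\sqrt\ell\,\nu(p_0)$.

By (5), a rotation within $4\alpha$ of the identity takes $\nu(p_0)$ to $-\pi p_0/|\pi p_0|$. Apply it to $F_0$, and choose a frame $(w,u)$ of the net within $\delta/8$ of the result. This frame is within $5\alpha$ of $F_0$, and

$$|\pi'p_0|\le\delta/4.\tag{8}$$

Let $M'$ be the corresponding spine.

The differential of $\pi'\chi$ stays within $6k\alpha<\frac12$ of a fixed linear map that does not decrease norms. That map is $d(\pi\chi)(y_0)$, written in the first $j$ vectors of $F_0$. This has two consequences.

First, $J\ge(2k)^{-2j}\ge\lambda$ on the image of $\chi$, so this image lies in $M'$.

Second, $\pi'\chi$ is a diffeomorphism onto a set containing $B(\pi'p_0,\delta/2)$. By (8), the image of $\chi$ contains a point $p$ with $\pi'p=0$. The closed ball of radius $\delta/5$ about $0$ lifts at $p$ into the image of $\chi$.

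*Step 4: the height is large enough.* For $q$ in the image of $\chi$ we have $|\nu(q)-\nu(p_0)|\le k\delta\le\alpha$. Hence

$$|\langle u_i,\nu(q)\rangle-\ell^{-1/2}|\le6\alpha\le0.06\,\ell^{-1/2}.\tag{9}$$

Let $t=\frac32\ell^{-1/2}$ and $v=\sum s_iu_i$ with $0\le s_i\le t$. For $r\ge1-\alpha$, inequality (9) gives

$$|v|^2\le t\sum s_i\le2r\langle v,\nu(q)\rangle.$$

So the cube of side $t$ at $\pi q$ lies in the ball (6) associated with $q$, and it lifts at $q$. Since $t/H\le\delta/5$, we get $h(p)\ge t$.

Finally, $\pi'p=0$ means that $-\pi p=\sum s_iu_i$ for some $s_i$. By (5) and (9), $|s_i-\ell^{-1/2}|\le8\alpha$, so $0\le s_i\le t$. By (6), $x=p\oplus(-\pi p)$. ∎

## 4 Cell Covers

### 4.1 Covering a Domain

**Proposition 4.1.** *Let $(M,\pi)$ be a domain of dimension $k$ and moderate degree. For a moderate $K$, there are moderately many compact, $K$-quasiconvex $K$-cells $C\subset\mathbb R^k$ with continuous sections $\sigma:C\to M$ whose images cover $M$. The sets $C$ and $\sigma(C)$ are moderate.*

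*Proof.* Apply Proposition 3.4 to $M$, then to its spines, and so on down to dimension zero. This produces a tree of domains of depth at most $n$.

If $M$ has degree $e$, every domain in the tree has degree at most $(4n^2)^ne$ by Lemma 3.2. A single moderate bound therefore holds throughout the tree for $H$, for $\kappa$, for the number of children, and for the sizes of $\oplus$ and $h$.

A domain of dimension zero has moderately many points by Bézout's theorem. Each point is a section over the cell $\mathbb R^0$.

Now let $M'$ be a spine of a domain $M$ in the tree. Suppose that $(C',\sigma')$ has been constructed for $M'$, with constant $K'\ge1$. Define

$$C=\Big\{\pi\sigma'(z)+\sum s_iu_i:\ z\in C',\ 0\le s_i\le h(\sigma'(z))\Big\},$$

and let $\sigma$ send the displayed point $\xi$ to $\sigma'(z)\oplus\sum s_iu_i$. Since $z=\Pi\xi$, this is a well-defined continuous section.

*The set $C$ is a cell.* Lift short paths in $C'$ by $\sigma'$. Lemmas 3.2 and 3.3 show that $\pi\sigma'$ is $\kappa K'$-Lipschitz and that $h\sigma'$ is $HK'$-Lipschitz. Use the coordinates of $C'$, followed by the coordinates along $u_1,\dots,u_\ell$. Then $C$ is compact and has the form (1), with the new bounds

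$$a_{j+i}=\langle u_i,\pi\sigma'\rangle,\qquad b_{j+i}=a_{j+i}+h\sigma'.$$

*The constant grows linearly in $K'$.* Take two points of $C$ at distance $d$, with parameters $(z,s)$ and $(\tilde z,\tilde s)$. Then $|z-\tilde z|\le d$ and $|s-\tilde s|\le(1+\kappa K')d$. Join $z$ to $\tilde z$ by a path $z(t)$ in $C'$ of length at most $K'd$, and put

$$s_i(t)=\min\{(1-t)s_i+t\tilde s_i,\ h\sigma'(z(t))\}.$$

The resulting path in $C$ has length at most

$$\kappa K'd+k(1+\kappa K'+HK')d\le3k(\kappa+H)K'd.$$

Thus each level multiplies both the constant and the number of cells by a uniformly moderate factor. After at most $n$ levels, both remain moderate.

*The images cover $M$.* By Proposition 3.4 they cover $M\setminus\partial M$. Their union is closed, so it is $M$.

*The sets are moderate.* Let $R(p,x)$ be the relation (4). It is moderate and depends on the spine but not on $C'$. We have

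$$\sigma(C)=\{x:\ \exists p\in\sigma'(C'),\ R(p,x)\}.$$

Unwind this identity along a branch of the tree. The result has one existential block of at most $n^2$ variables, followed by a conjunction of at most $n+1$ uniformly moderate conditions. By E1, $\sigma(C)$ and its projection $C$ are moderate. ∎

### 4.2 Covering a Closed Set

**Theorem 4.2.** *There is an absolute constant $c$ with the following property. Let $n,D\ge2$ and $K=D^{n^c}$. Every closed semialgebraic set $X\subset\mathbb R^n$ of size at most $D$ is a union of at most $K$ semialgebraic $K$-cells. The cells and their defining functions have size at most $K$. Each cell is $K$-quasiconvex and is a $K$-Lipschitz retract of $\mathbb R^n$.*

*Proof.* The bounded open sets

$$O_m=\{x:\ |x|<m,\ \operatorname{dist}(x,X)<1/m\}$$

are uniformly moderate. Let $G_m$ be the product of the squares of the nonzero polynomials describing $O_m$. It vanishes on $\partial O_m$, and its zero set is nowhere dense.

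For a sufficiently small regular value $c_m>0$ of $G_m$, the set $M_m=O_m\cap\{G_m\ge c_m\}$ is $1/m$-dense in $O_m$. It is a domain of dimension $n$ and moderate degree, with $\pi$ the identity. Also $M_m\to X$.

By Proposition 4.1, each $M_m$ is a union of cells $C_{m,1},\dots,C_{m,N}$ with uniformly moderate bounds. After passing to a subsequence, we may assume that:

- $N$ is constant and the coordinate frames converge;
- each sequence of cells either escapes to infinity or keeps meeting a fixed ball.

Discard the sequences that escape. In the others, $a_i(0)$ is bounded above and $b_i(0)$ is bounded below. By Arzelà–Ascoli, we may assume that the defining functions converge locally uniformly, possibly to $-\infty$ for $a_i$ or $+\infty$ for $b_i$.

The limits define cells $C_l$ with the same Lipschitz constant. The retractions of Section 2.3 converge locally uniformly, so $C_{m,l}\to C_l$. Hence $X=\bigcup_lC_l$.

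Each $C_l$ is moderate by Lemma 2.3. The remaining assertions follow from Section 2.3, after increasing $c$. ∎

**Remark.** The zero set of $\sum_{i=1}^n\prod_{a=1}^{\lfloor D/2\rfloor}(x_i-a)^2$ consists of $\lfloor D/2\rfloor^n$ points. Exponentially many cells are therefore necessary.

### 4.3 Lipschitz Parametrization

**Corollary 4.3.** *A compact semialgebraic set $X\subset[0,1]^n$ of dimension $k$ and size at most $D$ is the union of the images of $D^{n^{O(1)}}$ maps $[0,1]^k\to X$. Each map is $1$-Lipschitz and semialgebraic of size $D^{n^{O(1)}}$.*

*Proof.* For a cell $C\subset X$ of Theorem 4.2, define $\Theta:[0,1]^n\to C$ recursively by

$$\Theta_i(t)=\big((1-t_i)a_i+t_ib_i\big)(\Theta_1(t),\dots,\Theta_{i-1}(t)).$$

This map is onto and moderate. Its Lipschitz constant is moderate, because $b_i-a_i\le\sqrt n$ on the relevant projection of $C$.

Given $\xi\in C$, let $I$ be the set of indices with $a_i<b_i$ at $\xi$. Then $\xi=\Theta(t)$ for some $t$ in the face $\{t_i=0\text{ for }i\notin I\}$. The map $\Theta$ is injective on a neighborhood of $t$ in this face, so $|I|\le k$.

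The images of the $k$-dimensional faces through the origin therefore cover $C$. Subdivide these faces into moderately many cubes and rescale each cube to $[0,1]^k$. ∎

## 5 Geodesic Distance

This section lowers the constant to $1+\varepsilon$ when the connecting paths may use all of $X$. Pairs of points close to the boundary are handled by induction. For the other pairs, we make the straight segment lift.

### 5.1 A Visibility Lemma

For $z\in\mathbb R^{k+1}$, let $z^+$ denote its last coordinate.

**Lemma 5.1.** *Let $E\subset\{z^+>0\}$ be moderate, let $0<\delta<1$, and let $L$ and $1/\delta$ be moderate. Then $E$ has a partition into moderately many moderate sets with the following property. If $z,z'$ lie in one part and $|z-z'|\le L\max(z^+,z'^+)$, then*

$$\operatorname{dist}(a,E)<\delta a^+\quad\text{for all }a\in[z,z'].$$

*Proof.* On the upper half-space put $\varphi(a)=\min(a^+,\operatorname{dist}(a,E))/a^+$. The numerator is $1$-Lipschitz, so

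$$|\varphi(a)-\varphi(a')|\le2|a-a'|/a^+.\tag{10}$$

Let $b$ be a moderate integer bounding the number of intervals in which a line meets a set $\{\varphi\ge c\}$. Put $\beta=\delta/(3b+3)$. Let $U$ be a $\beta/2$-net of moderate cardinality in $\{|u|\le L,\ u^+\ge0\}$.

For $u\in U$ and $0\le i\le b+1$, let $c_i(z,u)$ be the largest $l$ for which there are $0\le t_1<t_1'<\dots<t_l<t_l'$ with

$$\varphi(z+t_ru)\ge\delta-i\beta,\qquad\varphi(z+t'_ru)\le i\beta\qquad(r=1,\dots,l).$$

Then $c_i\le b$. By E3, there is a partition of $E$ into moderately many moderate sets on which all these counts are constant.

Take $z,z'$ as in the statement, with $z^+\le z'^+=:R$. Put $u_0=(z'-z)/R$, and choose $u\in U$ within $\beta/2$ of $u_0$. We have $(z+tu_0)^+\ge t$ for $0\le t\le R$, and $(z'+tu)^+\ge R$ for $t\ge0$. By (10),

$$|\varphi(z+tu)-\varphi(z+tu_0)|\le\beta\quad(0\le t\le R),$$
$$|\varphi(z+(R+t)u)-\varphi(z'+tu)|\le\beta\quad(t\ge0).$$

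Suppose that $\varphi\ge\delta$ somewhere on $[z,z']$. Since $\varphi(z')=0$, the first estimate gives a descent from at least $\delta-\beta$ to at most $\beta$ on the ray from $z$, ending at time $R$. The second estimate transfers every descent on the ray from $z'$ to later times, with a loss of $\beta$ in each level. Hence

$$c_{i+1}(z,u)\ge c_i(z',u)+1=c_i(z,u)+1\qquad(0\le i\le b).$$

This gives $c_{b+1}>b$, a contradiction. ∎

### 5.2 Almost Euclidean Pieces

**Theorem 5.2.** *Let $X\subset\mathbb R^n$ be any semialgebraic set of size at most $D$, and let $0<\varepsilon\le1$. Then $X$ has a partition into $(D/\varepsilon)^{n^{O(1)}}$ sets of size $(D/\varepsilon)^{n^{O(1)}}$ such that*

$$\tau_X(x,y)\le(1+\varepsilon)|x-y|$$

*whenever $x$ and $y$ lie in the same part.*

*Proof.* Replace $D$ by $\lceil D/\varepsilon\rceil$ and put $\theta=\varepsilon/(12n)$. Then $1/\theta$ is moderate and $(1+6\theta)^n\le1+\varepsilon$. It suffices to construct a cover.

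*Step 1: domains.* We claim that a domain $M$ of dimension $k$ and moderate degree is covered by moderately many moderate classes with the following property. Any $x,y$ in one class are joined by a path $\gamma$ in $M$ with

$$\operatorname{length}(\pi\gamma)\le(1+6\theta)^k|\pi x-\pi y|.\tag{11}$$

For $k=0$, use singletons. For $k\ge1$, cover $\partial M$ by spines with $A=\varnothing$ and $(1+\theta)^{-2}\le\lambda\le(1+\theta/2)^{-2}$. Here $J=\langle\nu,u_1\rangle^2$, so a moderate net of frames suffices. Cover each spine by classes inductively.

Take the sections $\sigma:C\to M$ and the constant $K$ of Proposition 4.1. For each section, apply Lemma 5.1 to

$$E=\{(\pi x,\rho(x)):\ x\in\sigma(C)\setminus\partial M\},\qquad L=2/\theta,\qquad\delta=1/(10K).$$

A class of interior points is specified by a section, a part of its set $E$, and a class of a spine. It consists of the $x\in\sigma(C)$ such that $(\pi x,\rho(x))$ lies in that part and some contact point of $x$ lies in that spine class. For boundary points, use the spine classes themselves.

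The number of classes is multiplied by a uniformly moderate factor at each level. The new conditions at a level depend only on the domain at that level. The unwinding in the proof of Proposition 4.1 therefore shows that all classes are moderate.

Let $x,y$ lie in one class, with $\rho(x)\le\rho(y)$, and put $d=|\pi x-\pi y|$.

Suppose first that $\rho(y)\le\theta d$. Go from $x$ to its contact point, then through the spine to the contact point of $y$, and then to $y$. The projected length is at most

$$2\theta d+(1+\theta)(1+6\theta)^{k-1}(1+2\theta)d\le(1+6\theta)^kd.$$

Suppose instead that $\rho(y)>\theta d$. Then Lemma 5.1 applies to the segment $(\xi_t,r_t)$, $0\le t\le1$, from $(\pi x,\rho(x))$ to $(\pi y,\rho(y))$. Choose $x_t\in\sigma(C)$ such that $(\pi x_t,\rho(x_t))$ is within $\delta r_t$ of $(\xi_t,r_t)$, with $x_0=x$ and $x_1=y$. Define

$$\gamma(t)=x_t\oplus(\xi_t-\pi x_t).$$

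For $t'$ near $t$, the points $x_t$ and $x_{t'}$ are joined in $\sigma(C)$ by a path of projected length at most $3K\delta r_t$. Continuing to $\gamma(t')$ adds at most $2\delta r_t$. The total is at most $r_t/2<\rho(x_t)$.

Hence $\gamma(t')$ is the point over $\xi_{t'}$ in the lifted ball of $x_t$. So $\gamma$ is continuous and lifts the segment $[\pi x,\pi y]$. This proves (11).

*Step 2: compact sets.* Take domains $M_m\to X$ as in Theorem 4.2. Along a subsequence, the number of classes is constant and the classes converge to moderate closed sets, by Lemma 2.3(2). These sets cover $X$. The length bound passes to the limit by Arzelà–Ascoli and lower semicontinuity of length.

*Step 3: arbitrary sets.* Write $X$ as a union of sign conditions. Replace $P>0$ by $P\ge1/m$ and $P<0$ by $P\le-1/m$, and add $|x|^2\le m$. This gives increasing compact sets $X_m$ of size at most $3D+1$ whose union is $X$.

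By Lemma 2.3(1), their classes converge pointwise to moderate sets along a subsequence. These sets cover $X$. Two points of one limit class lie in a common class of $X_m$ for large $m$, and $\tau_X\le\tau_{X_m}$. ∎

### 5.3 A Semialgebraic Formula for the Distance

**Corollary 5.3.** *Under the assumptions of Theorem 5.2, there is a semialgebraic function $\Delta:X\times X\to[0,\infty]$ of size $(D/\varepsilon)^{n^{O(1)}}$ with $\tau_X\le\Delta\le(1+\varepsilon)\tau_X$.*

*Proof.* Apply Theorem 5.2 with $\eta=\varepsilon/20$, and let $Y_1,\dots,Y_N$ be the closures in $X$ of the parts. By curve selection, $\tau_X(x,y)\le(1+\eta)|x-y|$ still holds on each $Y_i$.

Following [9], consider chains $x=z_0,\dots,z_m=y$ with $m\le N$ and with consecutive points in a common $Y_i$. Let $\mu(x,y)$ be the infimum of $\sum|z_a-z_{a-1}|$ over these chains. Then $\tau_X\le(1+\eta)\mu$. Also $\mu\le\tau_X$: along a path, jump to its last point in the current $Y_i$, and then switch to a set that contains this point and is visited later.

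Eliminating all the $z_a$ together would be too costly, so we discretize them. Let $G$ be an $\eta/N$-net of the unit ball of cardinality $(N/\eta)^{O(n)}$. For $R>0$, call $(x,y,R)$ *feasible* if there are a chain and points $g_a\in G$ with

$$|z_a-x-Rg_a|\le R\eta/N,\qquad\sum|g_a-g_{a-1}|\le1.$$

Feasibility is a Boolean combination of conditions on the endpoints and conditions of the form "$Y_i\cap Y_{i'}$ meets the closed ball of center $x+Rg$ and radius $R\eta/N$". By E1, it has the required size.

Feasibility implies $\mu\le(1+2\eta)R$, and it holds whenever $\mu<(1-2\eta)R$. We can therefore take $\Delta$ to be $(1+\eta)(1+2\eta)$ times the infimum of the feasible $R$. ∎

In the setting of [1], let $X_0\subset X$ be an initial set of size at most $D$. Then $\{y:\exists x\in X_0,\ \Delta(x,y)<(1+\varepsilon)T\}$ has singly exponential size. It lies between the sets reachable from $X_0$ at unit speed in time less than $T$ and in time less than $(1+\varepsilon)T$. No compactness is needed.

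## 6 Conclusion

Closed semialgebraic sets admit Lipschitz cell covers with singly exponential bounds, and compact ones admit such Lipschitz parametrizations. For arbitrary semialgebraic sets, the geodesic distance has a singly exponential description up to a factor $1+\varepsilon$.

Three questions remain open here. Can the cells be made disjoint, with constants depending only on $n$? Does a singly exponential bound hold for $C^r$ charts? Can the limits in Sections 4 and 5 be replaced by an algorithm with singly exponential running time?

## Appendix A: Sheets, Cubes and Limits

*Proof of Lemma 2.1.* Project the set to $\mathbb R^a\times\mathbb R$ using each of the $b$ fiber coordinates. By E3, each image is a disjoint union of moderately many moderate continuous graphs. Choose one graph for each coordinate and intersect their preimages with the original set. These intersections form the required partition. ∎

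*Proof of Lemma 2.2.* Call the set $Y$, and put

$$Y_i=\{x:\ x+([0,\delta]^i\times\{0\})\subset Y\}.$$

Each $Y_i$ is defined directly from $Y$ with one quantifier block. So every line meets it in at most $B$ intervals, with $B$ moderate and independent of $i$ and $\delta$. Passing from $Y_i$ to $Y_{i+1}$ removes length at most $\delta$ from each interval in direction $i+1$. Therefore

$$\operatorname{vol}Y_a\ge\operatorname{vol}Y-a4^{a-1}B\delta.$$

This is positive for some $\delta$ with moderate inverse. ∎

*Proof of Lemma 2.3.* Let $B$ bound the sizes. After extraction, all $Y_m$ are given by the same Boolean combination of signs. Consider one sequence $P_m$ of defining polynomials, in the Euclidean space of coefficients.

Unless $P_m=0$ along a subsequence, extract so that $P_m/|P_m|\to R_1$. Where $R_1(x)\ne0$, the sign of $P_m(x)$ is eventually that of $R_1(x)$. Where $R_1(x)=0$, we may replace $P_m$ by its component orthogonal to $R_1$.

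Repeating this gives at most $(B+1)^a$ polynomials $R_1,R_2,\dots$ of degree at most $B$. The eventual sign of $P_m(x)$ is that of the first nonzero $R_i(x)$, or zero if there is none. Doing so for each defining polynomial proves (1).

For (2), Arzelà–Ascoli gives a subsequence with $Y_m\to Y$ for a closed set $Y$. If $\varepsilon_m\to0$ slowly enough, $Y$ is the pointwise limit of the sets $\{\operatorname{dist}(\cdot,Y_m)<\varepsilon_m\}$. These are uniformly moderate by E1, so (1) applies. ∎

## Appendix B: Complexity of Lifting

*Proof of Lemma 3.1.* The fibers of $\pi$ on $M$ are finite. By Lemma 2.1, $M$ is a disjoint union of moderately many moderate sheets $M_\alpha$, on each of which $\pi$ has a continuous inverse.

Put $\xi_t=(1-t)\xi+t\xi'$, and consider the following conditions on $(\xi,\xi',t)$, for all $\alpha$ and $\beta$:

- $t=0$, and separately $t=1$;
- $\xi_t\in\pi M_\alpha$;
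- the point of $M_\beta$ over $\xi_{t'}$ tends to the point of $M_\alpha$ over $\xi_t$ as $t'\downarrow t$;
- the same condition as $t'\uparrow t$.

They are moderate by E1. Apply E3 with base variables $(\xi,\xi')$.

Between consecutive division points, the sheets that are present form finitely many disjoint continuous curves. A lift must follow one of them. The last two conditions specify how these curves connect at the division points.

Hence, on each part of the base, the existence of a lift starting in $M_\alpha$ and ending in $M_\beta$ does not depend on $(\xi,\xi')$. The graph of $\oplus$ is thus a union of moderately many moderate sets. ∎
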